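\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Wi}{W^{\textnormal{iid}}}
\newcommand{\We}{W^{\textnormal{exch}}}

\title{The worst-case coverage of the jackknife+ and CV+}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how often the jackknife+ can fail on i.i.d.\ data. Its
noncoverage probability is at most $2\alpha$, and the standard i.i.d.\ example
comes within $O(\sqrt{\log n/n})$ of this bound. We ask whether that gap is real.
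For the jackknife+ it is not. An explicit algorithm based on ranks shows that the
worst case is exactly $(2\lfloor\alpha(n+1)\rfloor-1)/(n+1)$, whenever this
number lies in $[0,1]$. For $K$-fold CV+ the answer is the opposite. As soon as
each fold holds two or more points, the worst case is
$2\alpha-\Theta(\sqrt{\log K/K})$ for large $K$, even if the data are only
exchangeable. For i.i.d.\ data and large folds we find the sharp form,
$2\alpha-(1+o(1))\,\alpha\sqrt{\log K/K}$, and we show that exchangeable data can
do strictly worse. The CV+ guarantees rest on an anti-concentration bound for
arbitrary sums over the blocks of a random partition.
\end{abstract}

\section{Introduction}

Consider training points $(X_i,Y_i)\in\R^d\times\R$, $i=1,\dots,n$, a test point
$(X_{n+1},Y_{n+1})$, and a prediction interval that is meant to miss $Y_{n+1}$
with probability $\alpha$. Barber, Cand\`es, Ramdas and Tibshirani~\cite{BCRT}
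proved that their jackknife+ interval misses with probability at most $2\alpha$,
for any symmetric regression algorithm. For $\alpha\le1/2$ they also built an
i.i.d.\ example in which it misses with probability at least
\begin{equation}\label{eqn:old}
2\alpha-6\sqrt{\frac{\log n}{n}}.
\end{equation}
The second term has a clear source. Their algorithm in effect tosses a coin for
each leave-one-out fit, and it must leave room for the fluctuations of $n$
tosses. Is this a weakness of one example, or does every algorithm suffer such
fluctuations, so that the guarantee itself can be improved?

There is good reason to expect the latter. The proof of the guarantee treats the
$n+1$ points as players in a tournament, where the game between two points is
decided by the model fitted without them. The bound is attained only if about
$2\alpha n$ players each win exactly half of their games against one another.
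With exchangeable data this can be scripted: if the data are a shuffled copy of a
known list, the model can tell which two points are absent. With i.i.d.\ data the
model knows nothing about either player, and it must commit to one ranking of all
possible points.

We will see that the answer depends on how many points are left out at a time.
\begin{itemize}
\item If one point is left out, the fluctuations can be removed completely. We
give an algorithm whose tournament is balanced with probability one, and obtain
the exact worst case of the jackknife+ for every $n$ and $\alpha$.
\item If two or more are left out, as in $K$-fold CV+, no algorithm can remove
them. A term of order $\sqrt{\log K/K}$, logarithm included, can be subtracted
from the bound $2\alpha$. For i.i.d.\ data and large folds its coefficient is
exactly $\alpha$.
\end{itemize}

\subsection{Background}

The jackknife+ and CV+ intervals contain the cross-conformal sets of
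Vovk~\cite{Vovk15}, who also sketched the scripted example for exchangeable data.
The tournament proof in~\cite{BCRT} uses an inequality of Landau~\cite{Landau};
see \cite[Section 6.2]{ABB} for an exposition. A second proof, suited to few
folds, averages the fold-wise p-values~\cite{VNMG} and uses the fact that twice an
average of p-values is a p-value~\cite{Rusch,Meng,VW}. Together these bound the
noncoverage of CV+ by $2\alpha+\sqrt{2/n}$ \cite[Theorem 4]{BCRT}. The recent
preprint~\cite{Insights} recasts these guarantees in terms of p*-values.

Barber et al.\ close by asking whether the CV+ guarantee can be sharpened.
Exchangeability of the fold-wise p-values is not enough to lower the factor of
two~\cite{ChoiKim}. Gasparin and Ramdas~\cite{GR} use it instead to construct
smaller sets with the same guarantee, and Mattner~\cite{Mattner} improves the
constants for order statistics of conditionally i.i.d.\ p-values. Here the
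intervals are left unchanged, and the gain comes from the fact that a symmetric
algorithm does not know how its training set is divided into folds. Sums over the
blocks of a random partition were studied by Frankl and Kupavskii~\cite{FK}, who
proved concentration bounds. We use their variance argument, but mainly need a
bound in the opposite direction.

\subsection{Notation}

Algorithms are deterministic, measurable, and invariant to the order of their
training points. Write $n=Km$, and let $S_1,\dots,S_K$ be folds of size $m$,
chosen independently of the data. Let $\muh_{-S}$ be the function fitted to the
training points outside $S$. For $i\in S_k$, put
\[
\widehat y_i=\muh_{-S_k}(X_{n+1}),\qquad R_i=|Y_i-\muh_{-S_k}(X_i)|.
\]
For $\alpha\in(0,1)$, let $r=\lfloor\alpha(n+1)\rfloor$. The CV+ interval $\Ch$
runs from the $r$th smallest value of $\widehat y_i-R_i$ to the $r$th largest
value of $\widehat y_i+R_i$. It is empty if these endpoints cross, and is $\R$ if
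$r=0$. The jackknife+ is the case $K=n$.

We will work with the number of games that the test point fails to win,
\[
L=\sum_{i=1}^n\One{R_i\ge|Y_{n+1}-\widehat y_i|}.
\]
If $L\ge r$, then $Y_{n+1}$ lies in $r$ of the intervals $\widehat y_i\pm R_i$, and
hence in $\Ch$. If $Y_{n+1}\ge\widehat y_i$ for all $i$, then $L$ counts the values
$\widehat y_i+R_i$ that are at least $Y_{n+1}$. Therefore
\begin{equation}\label{eqn:L}
Y_{n+1}\notin\Ch\ \Longrightarrow\ L\le r-1,
\quad\textnormal{with equivalence if $Y_{n+1}\ge\max_i\widehat y_i$.}
\end{equation}

Let $\Wi_{n,K}$ be the supremum of $\mathbb{P}\{Y_{n+1}\notin\Ch\}$ over all
dimensions, all algorithms, and all i.i.d.\ laws for the $n+1$ points. Let
$\We_{n,K}\ge\Wi_{n,K}$ be the same supremum over exchangeable laws. Throughout,
\[
\lambda=\sqrt{\frac{\log K}{K}},\qquad (x)_\ell=x(x-1)\cdots(x-\ell+1),\qquad
[n]=\{1,\dots,n\}.
\]

\section{The worst case for the jackknife+}\label{sec:jack}

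Our first result shows that independence is of no help to the jackknife+, at any
sample size.

\begin{theorem}\label{thm:jack}
For every $n\ge2$ and every $\alpha\in[\frac1{n+1},1)$,
\[
\Wi_{n,n}=\We_{n,n}=\min\left\{1,\ \frac{2\lfloor\alpha(n+1)\rfloor-1}{n+1}\right\}.
\]
This value is attained by i.i.d.\ data with $d=1$. It is also the supremum over
algorithms for each fixed distribution under which the first coordinate of $X$
has no atoms.
\end{theorem}

\noindent The upper bound is due to \cite[Section 6]{BCRT}. What is new is that
i.i.d.\ data attain it. The proof is in Section~\ref{sec:proof_jack}.

\subsection{The zigzag algorithm}

Let $M=2r-1$. For integers $1\le t<M$, define a height and a slope,
\[
u_t=(-1)^{t+1}\min\{t,M-t\},\qquad e_t=(-1)^{\min\{t,M-t\}+1},
\]
and for $t\ge M$ set $u_t=-r$ and $e_t=-1$. For example, when $r=4$ the heights are
\[
1,\ -2,\ 3,\ -3,\ 2,\ -1,\ -4,\ -4,\ \dots
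\]
The training features cut the real line into gaps. Let $t(x)$ be the index of the
gap containing $x$, that is, one plus the number of training features below $x$.
The algorithm returns
\begin{equation}\label{eqn:zigzag}
\muh(x)=-F(x),\qquad F(x)=r+1+u_{t(x)}+e_{t(x)}\cdot\frac{\arctan x}{\pi}.
\end{equation}
Note that $F>0$. Two points are ordered under $F$ by the heights of their gaps,
and the slope matters only when these heights agree.

Take $Y\equiv0$, and suppose that the $n+1$ features are distinct. We will prove
that
\begin{equation}\label{eqn:exact}
Y_{n+1}\notin\Ch\quad\Longleftrightarrow\quad
\textnormal{$X_{n+1}$ has rank at most $2r-1$ among $X_1,\dots,X_{n+1}$.}
\end{equation}
This statement is deterministic, which is why there is no error term.

\section{The worst case for $K$-fold CV+}\label{sec:cv}

One might expect Theorem~\ref{thm:jack} to extend to small folds. In fact the
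picture changes already at $m=2$.

\begin{theorem}\label{thm:order}
For each $\alpha\in(0,\frac12)$ there are $c>0$ and $K_0$ such that, for all
$K\ge K_0$ and all fold sizes $m\ge2$,
\[
2\alpha-4\sqrt{\frac{\log K}{K}}\ \le\ \Wi_{n,K}\ \le\ \We_{n,K}\ \le\
2\alpha-c\sqrt{\frac{\log K}{K}}.
\]
\end{theorem}

\noindent The gain does not vanish as $n\to\infty$ with $K$ fixed. For large
folds we can identify the constant, and here independence does help.

\begin{theorem}\label{thm:sharp}
Fix $\alpha\in(0,\frac12)$, and let $K\to\infty$ and $m\to\infty$ at any relative
rate.
\begin{enumerate}
\item[(a)] For i.i.d.\ data,
\[
\Wi_{n,K}=2\alpha-(1+o(1))\,\alpha\sqrt{\frac{\log K}{K}}.
\]
\item[(b)] For exchangeable data,
\[
\We_{n,K}\ge2\alpha-\left(\sqrt{2/\pi}+o(1)\right)\alpha\sqrt{\frac{\log K}{K}}.
\]
\end{enumerate}
\end{theorem}

\noindent The upper bounds are proved in Section~\ref{sec:proof_cv}, and the
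examples giving the lower bounds are in Appendix~\ref{sec:app}.

\subsection{Sums over a random partition}\label{sec:partition}

Given the data, $L$ is a sum of $K$ terms, each depending only on the contents of
one fold. So let $g$ be any function from the $m$-subsets of $[n]$ to $[0,1]$, let
$(S_1,\dots,S_K)$ be a uniformly random partition into sets of size $m$, and
suppose $K\ge3$. Define
\[
\bar g=\frac1K\sum_{k=1}^Kg(S_k),\qquad a=\E[g(S_1)],\qquad v=\Var(g(S_1)),
\]
and
\begin{equation}\label{eqn:sigma}
\sigma^2=\sigma(g)^2=\frac12\,\E\Big[\Var\big(g(S_1)+g(S_2)\mid S_1\cup S_2\big)\Big].
\end{equation}
Thus $\sigma\le1$ measures the effect of merging two folds and splitting them
again. The three lemmas below hold uniformly over $m$ and $g$, and are proved in
Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:var}
We have $\Var(\bar g)\le1/K$.
\end{lemma}

\begin{lemma}\label{lem:tail}
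For each $\delta\in(0,1)$ there is $K_0$ such that, if $K\ge K_0$ and
$\sigma\ge\delta$, then
\[
\PP{\bar g>a+(\sigma-\delta)\lambda}\ge K^{-1/2+\delta/7}.
\]
\end{lemma}

\begin{lemma}\label{lem:rigid}
For each $\eta>0$ there are $\delta>0$ and $K_0$ such that, if $K\ge K_0$ and
$\sigma\le\delta$, then $v\le a(1-a)/m+\eta$.
\end{lemma}

Lemma~\ref{lem:tail} explains the logarithm. To keep $\bar g$ below $\alpha$, an
algorithm must either place the mean $a$ about $\sigma\lambda$ below $\alpha$, or
fail with probability much larger than $\lambda$. Its only escape is to make
$\sigma$ small. By Lemma~\ref{lem:rigid}, $g(S_1)$ then varies no more than a
binomial proportion, and we will see that this rules out noncoverage near
$2\alpha$ when $m\ge2$. When $m=1$ there is only one way to split two folds, so
$\sigma=0$ always.

\section{Summary of worst-case noncoverage}

The table compares our results for i.i.d.\ data with those of~\cite{BCRT}. Here
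$\frac1{n+1}\le\alpha<\frac12$, and $K\to\infty$ in the last two rows.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Method & Previously known & This paper\\ \hline
Jackknife+ & in $\big[2\alpha-6\sqrt{\log n/n},\ \frac{2r-1}{n+1}\big]$ & $\frac{2r-1}{n+1}$\\
CV+, any $m\ge2$ & $\le2\alpha+\sqrt{2/n}$ & $2\alpha-\Theta(\lambda)$\\
CV+, $m\to\infty$ & $\le2\alpha+\sqrt{2/n}$ & $2\alpha-(1+o(1))\alpha\lambda$
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:jack}}\label{sec:proof_jack}

For two of the $n+1$ points, fit the model without both, and say that one
\emph{beats} the other if its absolute residual is strictly larger. We first
recall the upper bound from~\cite{BCRT}. If $b$ points each fail to beat at most
$r-1$ others, then counting the games among them gives $\binom b2\le b(r-1)$, so
$b\le2r-1$. By exchangeability and~\eqref{eqn:L},
$\We_{n,n}\le(2r-1)/(n+1)$.

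For the lower bound we use the algorithm~\eqref{eqn:zigzag} with $Y\equiv0$ and
distinct features. The argument has three steps.
\begin{itemize}
\item Step 1: we express each game in terms of the ranks of its two players.
\item Step 2: we show that the $M$ leftmost points split their games evenly.
\item Step 3: we deduce~\eqref{eqn:exact}, and extend it to general responses.
\end{itemize}

\paragraph{Step 1: the rules of the tournament}
Label the points $1,\dots,n+1$ from left to right. If $i<j$ are both removed, then
point $i$ falls in gap $i$ of the remaining data, and point $j$ falls in gap $j-1$.
Their residuals are their values of $F$. The heights $u_1,\dots,u_{M-1}$ are the
distinct numbers $\pm1,\dots,\pm(r-1)$, because $u_{M-t}=-u_t$. This gives three
rules.
\begin{enumerate}
\item[(i)] If $i+2\le j\le M$, then $i$ wins if $u_i>u_{j-1}$, and $j$ wins otherwise.
\item[(ii)] If $j=i+1\le M$, then $j$ wins if $\min\{i,M-i\}$ is odd, and $i$ wins
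otherwise.
\item[(iii)] If $j>M$, then $i$ wins. Indeed, either $u_i>-r=u_{j-1}$, or both
heights equal $-r$ and both slopes are negative.
\end{enumerate}

\paragraph{Step 2: the tournament on $[M]$ is balanced}
We claim that each $i\in[M]$ wins exactly $r-1$ of its $2r-2$ games within $[M]$.
By rule (i), its number of wins against non-neighbors is
\begin{equation}\label{eqn:wins}
\#\{t:i<t<M,\ u_t<u_i\}+\#\{t:1\le t<i-1,\ u_t<u_{i-1}\}.
\end{equation}
First let $i\le r-1$, so that $|u_t|=t$ for all $t\le i$.
\begin{itemize}
\item If $i$ is odd, then $u_i=i$. There are $r+i-2$ smaller heights among
$u_1,\dots,u_{M-1}$, of which $i-1$ come earlier, so the first term
of~\eqref{eqn:wins} is $r-1$. The second term is zero, since either $i=1$ or
$u_{i-1}=-(i-1)$. By rule (ii), $i$ beats no neighbor. The total is $r-1$.
\item If $i$ is even, then $u_i=-i$. There are $r-1-i$ smaller heights, all of
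them later. The second term is $i-2$, since $u_{i-1}=i-1$. By rule (ii), $i$ beats
both neighbors. The total is $(r-1-i)+(i-2)+2=r-1$.
\end{itemize}
Since $u_{M-t}=-u_t$ and $e_{M-t}=e_t$, the reflection $i\mapsto M+1-i$ reverses
the outcome of every game within $[M]$. This proves the claim for $i\ge r+1$. The
middle point $i=r$ is fixed by the reflection, so it too has as many wins as
losses.

\paragraph{Step 3: connecting to coverage}
By Step 2 and rule (iii), a point of rank at most $M$ loses at most $r-1$ games.
This remains true if $n+1<M$, since the tournament is then a restriction of the
one on $[M]$. A point of higher rank loses at least $M\ge r$ games. All
predictions lie below $Y_{n+1}=0$, so~\eqref{eqn:L} gives~\eqref{eqn:exact}. For
i.i.d.\ features without atoms, the rank of $X_{n+1}$ is uniform on $[n+1]$, and
the noncoverage probability is $\min\{1,M/(n+1)\}$.

For a general distribution, apply $\muh=-\Lambda F$ to the first coordinate of $X$.
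Almost surely, the two values of $F$ in each game are positive and distinct. So
for all sufficiently large $\Lambda$, depending on the data, every signed residual
is positive and every game has the same outcome as above. Dominated convergence
as $\Lambda\to\infty$ completes the proof.\qed

\section{Proof of the upper bounds in Theorems~\ref{thm:order} and~\ref{thm:sharp}}
\label{sec:proof_cv}

Let $\D$ denote the $n+1$ data points. By exchangeability and the symmetry of the
algorithm, we may take the folds to be a uniformly random partition independent of
$\D$. For each $m$-subset $S\subseteq[n]$, set
\begin{equation}\label{eqn:g}
g(S)=\frac1m\sum_{j\in S}
\One{|Y_j-\muh_{-S}(X_j)|\ge|Y_{n+1}-\muh_{-S}(X_{n+1})|}.
\end{equation}
Then $L=n\bar g$. We compute $a$, $v$ and $\sigma$ conditionally on $\D$, so they
are now random variables. Define
\[
q=\PP{\bar g\le\alpha\mid\D},\qquad \Ev=\{a\le3\alpha/2\}.
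\]
Since $r-1\le\alpha n$, the noncoverage probability is at most $\E[q]$. We proceed
as follows.
\begin{itemize}
\item Step 1: we derive two counting inequalities of Landau's type.
\item Step 2: we show that $\E[q]$ falls short of $2\alpha$ by about
$\lambda\,\E[\sigma;\Ev]/\alpha$.
\item Step 3: we describe the examples that are close to the worst case.
\item Step 4: for these, we bound $\E[\sigma;\Ev]$ away from zero when $m\ge2$.
\item Step 5: for i.i.d.\ data and large folds, we improve this bound to $\alpha^2$.
\end{itemize}

\paragraph{Step 1: two counting inequalities}
Define $g_i$ and $a_i$ in the same way as $g$ and $a$, with point $i\in[n+1]$ in
the role of the test point. Fix $t$ and let $B=\{i:a_i\le t\}$. For a set
$T\subseteq[n+1]$ of size $m+1$ and $i\in T$, the integer
$N_i=m\,g_i(T\setminus\{i\})$ counts the other points of $T$ whose residual is at
least that of $i$. All of these residuals come from one model, fitted outside $T$.
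So if $b=|T\cap B|$, the sorted values $(N_i)_{i\in T\cap B}$ are at least
$0,1,\dots,b-1$. For $\ell\in\{1,2\}$ this gives
\[
\sum_{i\in T\cap B}(N_i)_\ell\ge\frac{(b)_{\ell+1}}{\ell+1}.
\]
Average over $T$ and divide by $(m+1)_{\ell+1}$, which is positive as $m\ge2$.
Writing $\E_S$ for the average over $m$-subsets of $[n+1]\setminus\{i\}$, we get
\[
\frac1{n+1}\sum_{i\in B}\frac{\E_S[(m\,g_i(S))_\ell]}{(m)_\ell}
\ge\frac1{\ell+1}\cdot\frac{(|B|)_{\ell+1}}{(n+1)_{\ell+1}}
\ge\frac1{\ell+1}\left(\frac{|B|}{n+1}\right)^{\ell+1}-\frac2n.
\]
Now take expectations, using exchangeability and Jensen's inequality. With
\begin{equation}\label{eqn:a2}
a^{(2)}=\frac{\E[(m\,g(S_1))_2\mid\D]}{(m)_2}
=a^2+\frac m{m-1}\left(v-\frac{a(1-a)}m\right)\in[0,1],
\end{equation}
the result is
\begin{equation}\label{eqn:landau}
\E[a;\,a\le t]\ge\frac{\PP{a\le t}^2}2-\frac2n,\qquad
\E[a^{(2)};\,a\le t]\ge\frac{\PP{a\le t}^3}3-\frac2n.
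\end{equation}
Since $2\alpha x-x^2/2\le2\alpha^2$ for all $x$, the first inequality at
$t=2\alpha$ implies
\begin{equation}\label{eqn:convex}
\E[(2\alpha-a)_+]\le2\alpha^2+2/n.
\end{equation}

\paragraph{Step 2: the cost of fluctuations}
The usual proof of the factor of two~\cite{Rusch,Meng} bounds an indicator by a
hinge function. We keep track of the slack in that bound,
\[
\Gamma=(2\alpha-a)_+-\alpha q.
\]
Outside $\Ev$, Lemma~\ref{lem:var} and Chebyshev's inequality give
$\Gamma\ge-4/(\alpha K)$. On $\Ev$ we have $\Gamma=(\alpha-a)+\alpha(1-q)$. Fix
$\delta\in(0,1)$. We claim that $\Gamma\ge(\sigma-2\delta)\lambda$ on $\Ev$, once
$K$ is large in terms of $\alpha$ and $\delta$.
\begin{itemize}
\item If $a\le\alpha-(\sigma-2\delta)\lambda$, the claim is immediate.
\item If $a>\alpha+\delta\lambda$, then $q\le1/(\delta^2\log K)\le1/4$ by
Chebyshev's inequality, so $\Gamma\ge\alpha/4\ge\lambda$.
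\item Otherwise $\alpha-(\sigma-2\delta)\lambda<a\le\alpha+\delta\lambda$. This
forces $\sigma>\delta$ and $a+(\sigma-\delta)\lambda>\alpha$. By
Lemma~\ref{lem:tail}, $\Gamma\ge\alpha K^{-1/2+\delta/7}-\delta\lambda\ge\lambda$.
\end{itemize}
Taking expectations, applying~\eqref{eqn:convex}, and recalling that $\delta$ is
arbitrary, we obtain
\begin{equation}\label{eqn:key}
\E[q]\le2\alpha-\frac\lambda\alpha\,\E[\sigma;\Ev]+o(\lambda)
\end{equation}
as $K\to\infty$, uniformly over $m\ge2$, the algorithm and the exchangeable law.

\paragraph{Step 3: nearly worst examples}
Take any sequence of pairs $(K,m)$ with $K\to\infty$ and $m\ge2$. For each pair,
choose an example whose noncoverage is within $1/K$ of the relevant supremum. By
the lower bound in Theorem~\ref{thm:order}, $\liminf\E[q]\ge2\alpha$.

Let $\Ev'=\{a\le\alpha+\lambda\}$, which is contained in $\Ev$ for large $K$.
Outside $\Ev'$ we have $q\le1/\log K$, so $\liminf\PP{\Ev'}\ge2\alpha$. On the other
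hand, \eqref{eqn:convex} implies
\[
(\alpha-2\lambda)\,\PP{\Ev'}+\E\big[|a-\alpha|;\Ev'\big]
+\frac\alpha2\,\PP{\Ev\setminus\Ev'}\le2\alpha^2+\frac2n.
\]
It follows that
\begin{equation}\label{eqn:extremal}
\PP{\Ev}\to2\alpha,\qquad \E\big[|a-\alpha|;\Ev\big]\to0.
\end{equation}

\paragraph{Step 4: any fold size}
Take $\eta=\alpha^3/6$, and let $\delta$ be given by Lemma~\ref{lem:rigid}.
By~\eqref{eqn:a2}, for large $K$ we have
$a^{(2)}\le a^2+2\eta+\One{\sigma>\delta}$. Insert this in the second inequality
of~\eqref{eqn:landau} at $t=3\alpha/2$, and use~\eqref{eqn:extremal}:
\[
\frac{8\alpha^3}3\le2\alpha^3+\frac{\alpha^3}3+\liminf\PP{\Ev,\ \sigma>\delta}.
\]
Hence $\liminf\E[\sigma;\Ev]\ge\delta\alpha^3/3$. The sequence $(K,m)$ was
arbitrary, so~\eqref{eqn:key} proves the upper bound of Theorem~\ref{thm:order}
with $c=\delta\alpha^2/4$.

\paragraph{Step 5: i.i.d.\ data and large folds}
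Now let the data be i.i.d.\ and let $m\to\infty$. By~\eqref{eqn:key}, it suffices
to prove that $\liminf\E[\sigma;\Ev]\ge\alpha^2$.

We first replace $g(S)$ by a function that ignores the points in $S$. With
$(X',Y')$ a fresh draw, let
\[
p(S)=\mathbb{P}\big\{|Y'-\muh_{-S}(X')|\ge|Y_{n+1}-\muh_{-S}(X_{n+1})|\ \big|\ \D\big\},
\]
and write $p=p(S_1)$. Then $\PP{p\le t}\le t$ for all $t\ge0$. Given $S_1$ and the
data outside it, $m\,g(S_1)$ is Binomial$(m,p)$, so $\E[(g(S_1)-p)^2]\le1/m$.
By~\eqref{eqn:extremal}, the left side of the identity
\[
2\alpha^2-\E[2\alpha-p;\Ev]=\int_0^{2\alpha}\big(t-\PP{p\le t}\big)\,dt
+\E\big[|2\alpha-p|;\ \Ev\,\triangle\,\{p\le2\alpha\}\big]
\]
tends to zero. Both terms on the right are nonnegative. The first shows that
$\PP{p\le t}\to t$ for $t\in[0,2\alpha]$, and therefore that
$\limsup\PP{|p-2\alpha|<\epsilon}\le2\epsilon$ for small $\epsilon>0$. The second
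then shows that $\PP{\Ev\,\triangle\,\{p\le2\alpha\}}\to0$. So the function
$h(S)=(p(S)-\alpha)\One{p(S)\le2\alpha}$ satisfies
\begin{equation}\label{eqn:h}
\E|h(S_1)|\to\int_0^{2\alpha}|t-\alpha|\,dt=\alpha^2,\qquad
h(S_1)-(g(S_1)-a)\mathbf 1_{\Ev}\to0\ \textnormal{ in $L^2$}.
\end{equation}
Formula~\eqref{eqn:sigma} defines a seminorm on real functions of $S$. It vanishes
on constants and is at most $\sqrt2$ times the $L^2$ norm. Consequently
$\E[\sigma;\Ev]=\E[\sigma(h)]+o(1)$.

Let $\widetilde h$ be the average of $h$ over the $m$-subsets of $S_1\cup S_2$.
Then
\[
\sigma(h)^2=\E[h(S_1)^2\mid\D]+\E[h(S_1)h(S_2)\mid\D]-2\,\E[\widetilde h^2\mid\D].
\]
The middle term is at least $-1/(K-1)$, as we see by expanding
$(\sum_kh(S_k))^2\ge0$. Therefore
\[
\E[\sigma(h)]\ge\E|h(S_1)|-(K-1)^{-1/2}-\big(2\,\E[\widetilde h^2]\big)^{1/2},
\]
and by~\eqref{eqn:h} it remains to show that $\E[\widetilde h^2]\to0$.

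Let $\rho(j)=\E[h(S)h(S')]$ for fixed $m$-sets with $|S\setminus S'|=j$. Given the
test point, $h(S)$ and $h(S')$ are the same symmetric function of two sets of
$n'=n-m$ i.i.d.\ points, which share $n'-j$ points. Hoeffding's orthogonal
decomposition~\cite{Hoeffding} gives weights $\omega_\ell\ge0$, with sum
$\E[h(S)^2]\le1$, such that
\[
\rho(j)=\sum_{\ell=0}^{n'}\omega_\ell\,\theta_\ell(j),\qquad
\theta_\ell(j)=\frac{\binom{n'-j}{\ell}}{\binom{n'}{\ell}}
=\prod_{i=0}^{j-1}\left(1-\frac\ell{n'-i}\right)_+.
\]
In particular $\rho$ is nonincreasing. Averaging over two independent uniform sets
$S,S'$, and using the second part of~\eqref{eqn:h}, we find
\[
\rho(m)\le\E\big[\E[h(S_1)\mid\D]^2\big]\to0.
\]
Now let $m/4\le j\le m$, so that $\theta_\ell(j)\le e^{-\ell m/(4n')}$. If
$\ell>n'/4$, this is at most $e^{-m/16}$. If $\ell\le n'/4$, then since $n'\ge2m$,
\[
\theta_\ell(m)\ge(1-2\ell/n')^m\ge e^{-4\ell m/n'}\ge\theta_\ell(j)^{16}.
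\]
By Jensen's inequality, $\rho(j)\le\rho(m)^{1/16}+e^{-m/16}\to0$. Finally,
$\E[\widetilde h^2]=\E[\rho(J)]$, where $J=|S\setminus S'|$ for two independent
uniform $m$-subsets of a set of size $2m$. This $J$ is hypergeometric, with mean
$m/2$ and variance at most $m/4$, so $\PP{J<m/4}\le4/m$. Thus
$\E[\widetilde h^2]\to0$, which proves the upper bound in
Theorem~\ref{thm:sharp}(a).\qed

\section{Summary}

The term $\sqrt{\log n/n}$ in~\eqref{eqn:old} can be removed entirely for the
jackknife+, whose tournament bound is attained by i.i.d.\ data. Its analogue for
CV+ is real at every fold size $m\ge2$, and gives a guarantee strictly better than
$1-2\alpha$ for all symmetric algorithms once $K$ is large. The threshold $K_0$
is not explicit, so these results make no numerical claim about five or ten folds.
The examples are also artificial, and do not describe typical coverage. We have
not determined the sharp constant for fixed $m\ge2$, or for exchangeable data.

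\appendix
\section{Additional proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:var}}

For $m\le n/2$, every function on the $m$-subsets of $[n]$ has an orthogonal
decomposition $g=\sum_{\ell=0}^mg^{[\ell]}$, where $g^{[\ell]}$ is a linear
combination of products
\[
\chi(S)=\prod_{s=1}^\ell\big(\One{i_s\in S}-\One{j_s\in S}\big)
\]
with $2\ell$ distinct indices~\cite{Filmus}. Averaging $\chi$ over the $m$-subsets
of a set $V$ gives $\chi(V)\,(m)_\ell/(|V|)_\ell$, and taking complements
multiplies $\chi$ by $(-1)^\ell$. It follows that
$\E[\chi(S_2)\mid S_1]=\kappa_\ell\chi(S_1)$, and that
$\E[\chi(S')\mid S_1]=\nu_\ell\chi(S_1)$ when $S'$ is a uniform $m$-subset of
$S_1\cup S_2$, where
\[
\kappa_\ell=(-1)^\ell\frac{(m)_\ell}{(n-m)_\ell},\qquad
\nu_\ell=\frac{(m)_\ell}{(2m)_\ell}\cdot\frac{(n-2m)_\ell}{(n-m)_\ell}.
\]
Note that $|\kappa_\ell|\le(K-1)^{-\ell}$ and $0\le\nu_\ell\le2^{-\ell}$. As in
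\cite[Lemma 17]{FK},
\[
\Var(\bar g)=\frac1K\sum_{\ell\ge1}\big(1+(K-1)\kappa_\ell\big)\|g^{[\ell]}\|_2^2
\le\frac{2v}K\le\frac1K,
\]
which proves the lemma.

We record a second consequence. Expanding~\eqref{eqn:sigma} gives
$\sigma^2=\sum_\ell(1+\kappa_\ell-2\nu_\ell)\|g^{[\ell]}\|_2^2$. The coefficient
is zero for $\ell\le1$ and at least $1/4$ for $\ell\ge2$, so
\begin{equation}\label{eqn:additive}
\|g-a-g^{[1]}\|_2\le2\sigma.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tail}}

We use Kolmogorov's converse exponential inequality \cite[Theorem 5.2.2]{Stout}.
It states that for each $\gamma>0$ there are $x_0$ and $\epsilon_0>0$ with the
following property. If $\xi_j$ are independent and centered, with $|\xi_j|\le b$
and $s^2=\sum_j\Var(\xi_j)$, then
\[
\PP{\textstyle\sum_j\xi_j>xs}\ge e^{-(1+\gamma)x^2/2}
\quad\textnormal{whenever $x\ge x_0$ and $xb/s\le\epsilon_0$.}
\]

Condition on the unions $S_{2j-1}\cup S_{2j}$ for $j\le\lfloor K/2\rfloor$. If $K$
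is odd, these determine $S_K$. The unions are split independently, so
\[
K\bar g=K\widetilde a+\sum_{j\le\lfloor K/2\rfloor}\xi_j,
\]
where $\widetilde a$ is the conditional mean of $\bar g$, and the $\xi_j$ are
conditionally independent, centered and bounded by 2. Write $K\tau^2$ for the
conditional variance of their sum. Then $\tau\le1$ and
$\E[\tau^2]\ge\sigma^2-1/K$. As $\sigma\ge\delta$, for large $K$ we have
\[
\PP{\tau\ge\sigma-\delta/3}\ge\E[\tau^2]-(\sigma-\delta/3)^2
\ge\frac{5\delta^2}9-\frac1K\ge\frac{\delta^2}2.
\]
Also $\Var(\widetilde a)\le1/K$ by Lemma~\ref{lem:var}, so
$\PP{\widetilde a<a-\delta\lambda/3}\le9/(\delta^2\log K)$. For large $K$, then,
with probability at least $\delta^2/4$ we have both $\tau\ge\sigma-\delta/3$ and
$\widetilde a\ge a-\delta\lambda/3$.

On this event, apply Kolmogorov's inequality with $\gamma=\delta/3$,
$x=(1-\delta/3)\sqrt{\log K}$ and $s=\tau\sqrt K\ge\frac23\delta\sqrt K$. Its
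conditions hold for $K$ large in terms of $\delta$. Since
$(1+\delta/3)(1-\delta/3)^2\le1-\delta/3$, with conditional probability at least
$K^{-1/2+\delta/6}$ we get
\[
\bar g>\widetilde a+(1-\delta/3)\tau\lambda\ge a+(\sigma-\delta)\lambda.
\]
Finally, $(\delta^2/4)K^{\delta/6}\ge K^{\delta/7}$ for large $K$.

\subsection{Proof of Lemma~\ref{lem:rigid}}

Suppose that the lemma fails for some $\eta$. Then there is a sequence of examples
with $K\to\infty$, $\sigma\to0$ and $v>a(1-a)/m+\eta$. Passing to a subsequence, we
may assume that the law of $g(S_1)$ converges to a law $Q$ on $[0,1]$, and that $m$
is constant or tends to infinity.

Write $g^{[1]}(S)=\sum_{j\in S}w_j$ with $\sum_jw_j=0$, and let
$s^2=\frac1n\sum_jw_j^2$. We couple sampling with and without replacement, in the
manner of H\'ajek~\cite{Hajek}. Draw $J_1,\dots,J_m$ independently and uniformly
from $[n]$. List their distinct values in order of appearance, and extend this list
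at random to distinct indices $I_1,\dots,I_m$. Let $c_l$ be the number of times
$I_l$ was drawn. Then $(I_l)$ is a uniform sample without replacement, independent
of $(c_l)$. Moreover $\sum_l(c_l-1)=0$ and $\E\sum_l(c_l-1)^2=m(m-1)/n$. Hence
\[
\E\Big[\Big(\sum_lw_{J_l}-\sum_lw_{I_l}\Big)^2\Big]
=\frac{ns^2}{n-1}\cdot\frac{m(m-1)}n
=\frac{m-1}{n-m}\,\|g^{[1]}\|_2^2\le\frac1{K-1}.
\]
Together with~\eqref{eqn:additive}, this shows that $\sum_{l=1}^m(a/m+w_{J_l})$, a
sum of $m$ i.i.d.\ terms, converges in law to $Q$.

If $m$ is constant, the terms are bounded in $L^2$ and so are tight, and $Q$ is an
$m$th convolution power. If $m\to\infty$, then $Q$ is infinitely divisible
\cite[Section XVII.1]{Feller}, so it is a $j$th convolution power for every $j$.
Now a $j$th convolution root of $Q$ is supported on $[0,1/j]$. If $Q$ has mean
$a_*$, the root has variance at most $a_*(1-a_*)/j^2$, and so $Q$ has variance at
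most $a_*(1-a_*)/j$. In both cases this contradicts $v>a(1-a)/m+\eta$.

\subsection{The lower bounds in Theorems~\ref{thm:order} and~\ref{thm:sharp}(a)}

We refine the example of \cite[Theorem 2]{BCRT}, in which each fit orders a set of
``bad'' points in one of two opposite ways. The points at the two ends fluctuate
the most. We therefore add a third, rarely used ordering that favors them, and
this is what gives the sharp constant. The ordering is selected by a modular sum,
as in~\cite{BB}.

Let $K$ be large in terms of $\alpha$, and put
\[
\zeta=\sqrt{2\lambda+1/m},\qquad \Delta=\lambda(\alpha/2+2\zeta),\qquad
\beta=2(\alpha-\Delta).
\]
Take $Y\equiv0$ and $X=(A,C,U)$, with independent coordinates
$A\sim\textnormal{Bernoulli}(\beta)$, $C\sim\textnormal{Unif}[-1,1]$ and
$U\sim\textnormal{Unif}[0,1)$. The algorithm computes the sum $H$ of the training
values of $U$ modulo 1, and returns
\[
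\muh(A,C,U)=-A\,(2+\phi_H(C)),\qquad
\phi_H(z)=\begin{cases}|z|,&H<\lambda/2,\\
z,&\lambda/2\le H<1/2+\lambda/4,\\
-z,&\textnormal{otherwise.}\end{cases}
\]
The values $H_1,\dots,H_K$ used by the $K$ fits are obtained from the $K$ fold sums
by an integer matrix of determinant $\pm(K-1)\ne0$. Such a map preserves the uniform
law on the torus. So the $H_k$ are i.i.d.\ uniform, and they are independent of all
the $(A_i,C_i)$.

Condition on $A_{n+1}=1$ and $C_{n+1}=z$. The variables $g(S_k)$ of~\eqref{eqn:g}
are then i.i.d. Given $H_k$, the count $m\,g(S_k)$ is binomial, with success
probability $\beta(1-|z|)$, $\beta(1-z)/2$ or $\beta(1+z)/2$ in the three cases.
Thus $g(S_k)$ has mean and variance
\[
a_z=(\alpha-\Delta)(1+\lambda/2-\lambda|z|),\qquad v_z\le\alpha^2z^2+\lambda+1/m.
\]
Let $x=\lambda(\alpha|z|+\zeta)\le3\lambda$. Then
$v_z+x/3\le\alpha^2z^2+\zeta^2\le x^2/\lambda^2$, and Bernstein's inequality bounds
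the conditional probability of $\bar g>a_z+x$ by $e^{-K\lambda^2/2}=K^{-1/2}$.
Moreover
\[
a_z+x\le\alpha-\Delta+\alpha\lambda/2+\lambda\Delta+\lambda\zeta
=\alpha-\lambda(\zeta-\Delta)\le\alpha-1/n
\]
for large $K$, because $\zeta\ge\sqrt{2\lambda}$ and $\Delta\le5\lambda$. If
$\bar g\le\alpha-1/n$, then $L\le r-1$, and by~\eqref{eqn:L} the interval misses.
Therefore
\[
\Wi_{n,K}\ge\beta-K^{-1/2}=2\alpha-\lambda(\alpha+4\zeta)-K^{-1/2}.
\]
For $m\ge2$ and large $K$ we have $\zeta\le3/4$, and the right side is at least
$2\alpha-4\lambda$. If also $m\to\infty$, then $\zeta\to0$, and it equals
$2\alpha-(1+o(1))\alpha\lambda$.

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

With exchangeable data, a fit can depend on which points are absent. We use this to
cancel part of the fluctuation across folds.

Independently for each label $l\in[n+1]$, draw $A_l\sim\textnormal{Bernoulli}(\beta)$
and an independent vector $w_l\in\R^{n+1}$. Its $l$th entry is zero. Its other $n$
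entries are independent standard Gaussians minus their average, rescaled so that any
$m$ of them have a sum of variance one. The features are the triples $(l,A_l,w_l)$
in uniformly random order, and $Y\equiv0$. These data are exchangeable. With $\Phi$
the standard normal distribution function, let
\[
\muh(l,A,w)=-A\cdot\Phi\big(\textnormal{sum of the entries of $w$ at the training labels}\big).
\]

Condition on the order of the labels and on the test point having $A=1$. Let $G_k$
be the sum of the test point's vector over the labels in $S_k$. Its residual under
the $k$th fit is $\Phi(-G_k)$. Each $R_i$ depends only on the $A$ and $w$ of point
$i$, and is distributed as a Bernoulli$(\beta)$ variable times an independent
uniform. So given $(G_k)$, the count $L$ is a sum of $n$ independent indicators with
mean $n\beta\Psi$, where $\Psi=\frac1K\sum_k\Phi(G_k)$. By Hoeffding's inequality,
$L/n\le\beta\Psi+\lambda/(2\sqrt m)$ except with probability $K^{-1/2}$.

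We can write $G_k=\sqrt{K/(K-1)}\,(Z_k-\bar Z)$ for a standard Gaussian vector
$Z\in\R^K$. In particular $\E[\Psi]=1/2$ and $\sum_kG_k=0$. With
$\gamma=(8\pi)^{-1/2}$, it follows that
\[
\Psi=\frac1K\sum_k\big(\Phi(G_k)-\gamma G_k\big),\qquad |\Phi'-\gamma|\le\gamma.
\]
Hence $\Psi$ is a $\gamma/\sqrt{K-1}$-Lipschitz function of $Z$. By Gaussian
concentration, $\Psi\le\frac12+\gamma\sqrt{\log K/(K-1)}$ except with probability
$K^{-1/2}$. Choose $\beta$ to solve
\[
\beta\left(\frac12+\gamma\sqrt{\frac{\log K}{K-1}}\right)
=\alpha-\frac1n-\frac\lambda{2\sqrt m}.
\]
By~\eqref{eqn:L}, the interval misses with probability at least
$\beta-2K^{-1/2}=2\alpha-(4\gamma+o(1))\alpha\lambda$. Since
$4\gamma=\sqrt{2/\pi}$, this proves the claim.

\end{document}
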